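# How Much Can Interaction Help? The Best-Case Local Convergence of Simultaneous Gradient Ascent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interaction term of a smooth zero-sum game has been described as a curse for Simultaneous Gradient Ascent (SGA) at stable equilibria. We fix the two players' Hessians and ask how fast SGA becomes under the most favorable interaction. We find the best asymptotic rate exactly, for players of any dimensions. For players of equal dimension and condition number $\kappa$, the dimension-free iteration count with a constant learning rate is $(1+o(1))\sqrt{\kappa\log(1/\epsilon)}$ when $\log(1/\epsilon)=o(\kappa)$. The logarithm is inside the square root, and the constant is sharp. We determine the transient growth that any such speed-up requires. When curvature may vanish, we prove a sharp threshold at the ratio of the largest to the mean curvature. Finally, with $s$ distinct learning rates the halving time is of order $\kappa^{1/(s+1)}$ for fixed $s$, and with unrestricted schedules it is of order $\log\kappa$.

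## 1 Introduction

This paper concerns the zero-sum game $\min_{\theta\in\mathbb R^p}\max_{\omega\in\mathbb R^q}U(\theta,\omega)$ and the SGA dynamics
$$\theta_{t+1}=\theta_t-\eta\nabla_\theta U(\theta_t,\omega_t),\qquad \omega_{t+1}=\omega_t+\eta\nabla_\omega U(\theta_t,\omega_t),$$
with learning rate $\eta>0$. At a local Nash equilibrium $(\theta_*,\omega_*)$, put $A=\nabla_{\theta\theta}U\succeq0$, $B=-\nabla_{\omega\omega}U\succeq0$ and $C=\nabla_{\theta\omega}U$. The derivative of one step is
$$M=I-\eta J,\qquad J=\begin{bmatrix}A&C\\-C^\top&B\end{bmatrix}=S+K,$$
where $S=\operatorname{diag}(A,B)$ and $K$ is skew-symmetric. We call the eigenvalues of $S$ the *curvatures* and write $\bar\mu$ for their mean. The operator norm $\|M^T\|$ is the worst factor by which $T$ steps multiply the distance to equilibrium. This is exact for quadratic games, and holds in the limit of nearby starting points for any twice continuously differentiable game.

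Liang and Stokes (2019) named $C$ the *interaction term* and identified it as a curse for SGA when $A,B\succ0$. Their iteration bound is never better than that of gradient descent, and they prove an actual slow-down when $A=B=I$. In that example, however, there is nothing to gain. If instead $p=q=1$, $A=L$, $B=\mu$, $C=(L-\mu)/2$ and $\eta=2/(L+\mu)$, then $M^2=0$ however large $L/\mu$ is.

Adding a bilinear term centered at the equilibrium changes $C$ arbitrarily, while preserving the equilibrium, $A$ and $B$. We therefore ask: *given $A$ and $B$, how fast can interaction make SGA?*

Two lines of work bear on this question.

- **Interaction in games.** Interaction can compensate for missing curvature (Nagarajan and Kolter, 2017; Zhang et al., 2022). Wang and Chizat (2023) show that partial curvature generically suffices for convergence. For $p=q$ and dominant interaction, they find that the asymptotic rate typically depends on $\bar\mu$. Their rate is a perturbative expansion, in a regime where SGA needs a very small learning rate.
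- **Non-reversible drift.** For the flow $\dot z=-(S+K)z$ with arbitrary skew-symmetric $K$, the best asymptotic rate is $\bar\mu$ (Hwang et al., 1993; Lelièvre et al., 2013). Arnold and Signorello (2021) control the prefactor in a related problem by using fast rotations. Zhu et al. (2026) show that a triangular $S+K$ minimizes a proxy for discretization error among the optimal drifts.

To our knowledge, no optimal iteration count was known in either setting. Replacing the least curvature by the mean does not provide one, since the two can be arbitrarily close in high dimension. Our gain has a different source: *over a horizon of $T$ steps, interaction permits a learning rate of about $T/\|S\|$ instead of $2/\|S\|$.* Our contributions are as follows.

- **Stable case.** We compute the best asymptotic rate for all $A,B$. For $p=q$, we find the dimension-free complexity with its sharp constant, and its trade-off with transient growth.
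- **Unstable case.** For semidefinite $A,B$ with $p=q$, we locate the horizon at which contraction becomes possible and find the rate beyond it.
- **Schedules.** We determine the best-case halving time, up to absolute constants, for every number of distinct learning rates.

Sections 2, 3 and 4 treat these points in order. All proofs are in Appendix A.

## 2 Stable Case: Convergence under the Best Interaction

### 2.1 The Asymptotic Rate

By symmetry assume $p\ge q$, and let $a_1\ge\dots\ge a_p$ be the eigenvalues of $A$. Define
$$\nu_j(t)=\operatorname{median}(a_{j+q},t,a_j),\qquad \Phi(t)=2qt+\sum_{j=1}^{p-q}\nu_j(t).$$
Let $\nu_*$ be the unique solution of $\Phi(\nu_*)=\operatorname{tr}S$, and put
$$\mu_*=\min(\nu_*,a_{p-q}),\qquad L_*=\max(\nu_*,a_{q+1}).$$
If $p=q$, put $\mu_*=L_*=\nu_*=\bar\mu$.

**Theorem 1 (Best Asymptotic Rate).** *Let $A,B\succ0$. For every $C$, the matrix $J$ has an eigenvalue with real part at most $\mu_*$ and one with real part at least $L_*$. For some $C$, its spectrum is real and lies in $[\mu_*,L_*]$. Hence the least spectral radius of $M$ over all $C$ and $\eta$ is*
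$$\frac{L_*-\mu_*}{L_*+\mu_*}.$$
*In particular, $M$ can be made nilpotent if and only if $p=q$ or $a_{q+1}\le\bar\mu\le a_{p-q}$.*

Thus an opponent with $q$ parameters can remove both the $q$ largest and the $q$ smallest curvatures of the other player, subject only to conservation of the trace.

### 2.2 The Non-asymptotic Rate

For $p=q$, Theorem 1 gives termination after $2p$ steps. This says nothing when the dimension exceeds the horizon, so we turn to a dimension-free quantity.

**Definition 2.1 (Best-Interaction Error).** Let $\mathcal C(\mu,L)$ be the class of pairs $(A,B)$ of equal but arbitrary size with all curvatures in $[\mu,L]$. For $\kappa=L/\mu$, set
$$E_T(\kappa)=\sup_{(A,B)\in\mathcal C(\mu,L)}\ \inf_{C,\eta}\ \|M^T\|.$$

**Theorem 2 (Sharp Dimension-Free Rate).** *For all $T\ge1$ and $\kappa>1$,*
$$E_T(\kappa)\ge\Big(1+\frac{(\sqrt T+\frac12)^2}{\kappa-1}\Big)^{-T}.\tag{1}$$
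*As $T\to\infty$, uniformly in $\kappa\ge2$,*
$$\log\frac1{E_T(\kappa)}=(1+o(1))\,T\log\Big(1+\frac{T}{\kappa-1}\Big).\tag{2}$$
*This rate is achieved with $\|C\|\le3(L-\mu)$.*

**Corollary 1 (Iteration Count).** *Let $\kappa\to\infty$, with $\epsilon\le\frac12$ and $\log(1/\epsilon)=o(\kappa)$. The least $T$ with $E_T(\kappa)\le\epsilon$ is*
$$(1+o(1))\sqrt{\kappa\log(1/\epsilon)}.$$

**Remark 1.** Without interaction the count is about $\frac\kappa2\log(1/\epsilon)$. Chebyshev acceleration needs order $\sqrt\kappa\log(1/\epsilon)$ steps (Young, 1953). Corollary 1 is below both. It does not contradict oracle lower bounds, because $C$ is chosen with knowledge of $A$ and $B$.

The asymptotically hardest pair explains the formula. Take $A=\operatorname{diag}(L,\mu,\dots,\mu)$, $B=\mu I$ and $T$ even. Interaction can spread the large curvature over $T$ coordinates, giving a block whose only eigenvalue is $\nu=\mu+(L-\mu)/T$. With $\eta=1/\nu$, this block vanishes after $T$ steps. Every other coordinate contracts by $(1+T/(\kappa-1))^{-1}$ per step. Theorem 2 says that this is essentially optimal, and that every other spectrum can be handled as well.

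### 2.3 The Cost in Transient Growth

Large steps can carry the iterates far away before they return. The next result shows that this is unavoidable. The symbol $\asymp$ denotes equality up to absolute constant factors.

**Theorem 3 (Speed versus Transient Growth).** *Let $\kappa\ge2$, $\Gamma\ge1$ and $1\le\ell=\log(1/\epsilon)\le\kappa$. Let $T$ be the least horizon such that every pair in $\mathcal C(\mu,L)$ admits $C,\eta$ with $\|M^T\|\le\epsilon$ and $\sup_t\|M^t\|\le\Gamma$. Then*
$$T\asymp\sqrt{\kappa\ell}+\frac{\kappa\ell}{1+\log\Gamma}.$$

This gives a precise sense in which Liang and Stokes's comparison with gradient descent survives. With bounded transient growth, no interaction improves the worst-case order $\kappa\log(1/\epsilon)$.

## 3 Unstable Case: A Threshold at the Mean Curvature

We now allow zero curvatures and assume only a lower bound on their mean. For $\bar\kappa>1$, define $\bar E_T(\bar\kappa)$ as in Definition 2.1, with the supremum over pairs in $\mathcal C(0,L)$ that satisfy $\bar\mu\ge L/\bar\kappa$.

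**Theorem 4 (Sharp Threshold).** *If $T<\bar\kappa$, then $\bar E_T(\bar\kappa)=1$. If $\bar\kappa\to\infty$ and $T/\bar\kappa\to x\in(1,\infty)$, then*
$$\bar E_T(\bar\kappa)^{1/T}\longrightarrow 1/x.$$
*This rate is achieved with $\|C\|\le3L$.*

No progress can be guaranteed before $\bar\kappa$ steps, yet after $1.01\bar\kappa$ steps the error is exponentially small in $\bar\kappa$. This is a sharp finite-time counterpart, for the best interaction, of the averaging effect found by Wang and Chizat (2023).

## 4 Learning-Rate Schedules

Let $T_s(\kappa)$ be the least $T$ with the following property. Every pair in $\mathcal C(\mu,L)$ admits an interaction $C$ and at most $T$ real learning rates $\eta_t$, taking at most $s$ distinct values, such that $\|\prod_t(I-\eta_tJ)\|\le\frac12$. Both players use the same rate, which may be negative.

**Theorem 5 (Best-Case Halving Time).** *For $\kappa\ge2$ and $1\le s\le\infty$,*
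$$T_s(\kappa)\asymp\min_{1\le j\le s}j\,\kappa^{1/(j+1)},$$
*where $j$ ranges over integers. In particular, $T_2(\kappa)\asymp\kappa^{1/3}$ and $T_\infty(\kappa)\asymp\log\kappa$. Positive rates and $\|C\|\le6L$ suffice.*

**Remark 2.** The question degenerates for the predictive method of Liang and Stokes, whose step is $I-\eta J+\eta\gamma J^2$. With $C=cI$, $\gamma=1$ and $\eta=c^{-2}$, this matrix tends to zero as $c\to\infty$. In contrast, the lower bounds in Theorems 2–5 hold for every skew-symmetric $K$, of any norm and with no block structure.

## 5 Conclusions and Future Work

A well-aligned interaction, no larger in order than the curvature, reduces the local complexity of constant-rate SGA from order $\kappa\log(1/\epsilon)$ to $\sqrt{\kappa\log(1/\epsilon)}$, and no interaction does better over the whole class. These results describe what the geometry of a game permits. They do not give a training algorithm: the constructions use the eigenvectors of $A$ and $B$, and the fastest constant-rate ones have exponentially large transients. It remains open how much of the gain survives approximate knowledge of the Hessians or gradient noise, and what the finite-time answer is when $p\ne q$.

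## Appendix A: Technical Proofs

All matrices are real, and $\operatorname{sym}X=(X+X^\top)/2$.

### A.1 Limits on the Learning Rate

**Lemma 1.** *Let $x$ be a unit vector and $\operatorname{sym}X\succeq\lambda xx^\top$, with $\lambda>0$. For $w_1,\dots,w_N>0$, put $y=\prod_t(X-w_tI)(X+w_tI)^{-1}x$. Then*
$$\sqrt\lambda\,(1-x^\top y)\le\sqrt{w_1+\dots+w_N}.$$

*Proof.* Set $x_0=x$, $u_t=(X+w_tI)^{-1}x_{t-1}$ and $x_t=(X-w_tI)u_t$. Then $x_{t-1}-x_t=2w_tu_t$, so
$$\|x_{t-1}\|^2-\|x_t\|^2=4w_tu_t^\top Xu_t\ge\frac{\lambda}{w_t}\big(x^\top(x_{t-1}-x_t)\big)^2.$$
The left sides sum to at most $1$. Apply Cauchy–Schwarz to $1-x^\top y=\sum_tx^\top(x_{t-1}-x_t)$. ∎

**Lemma 2.** *Let $S\succeq\mu I$ be $n\times n$ with largest eigenvalue $L>\mu$. Let $K$ be skew-symmetric, $M=I-\eta(S+K)$, $\eta>0$ and $N\ge1$.*

*(a) If $\operatorname{rank}(S-\mu I)<n/N$, then $\|M^N\|\ge|1-\eta\mu|^N$.*

*(b) If $\rho>0$, $\rho\ge1-\eta\mu$ and $\|M^N\|\le\rho^N$, then $\eta(L-\mu)\le\rho(\sqrt N+\frac12)^2$.*

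Part (b) is a robust form of Hoffman's (1970) eigenvalue bound for $N$-partite matrices, which covers the case $M^N=0$.

*Proof.* (a) Put $M_0=(1-\eta\mu)I-\eta K$. By counting dimensions, some unit vector $u$ satisfies $(S-\mu I)M_0^tu=0$ for $0\le t<N$. Then $M^Nu=M_0^Nu$. Skew-symmetry gives $\|M_0v\|\ge|1-\eta\mu|\,\|v\|$ for all $v$.

(b) Let $x$ be a top unit eigenvector of $S$, and put $X=I-M/\rho$ and $\lambda=\eta(L-\mu)/\rho$. Then $\operatorname{sym}X\succeq\lambda xx^\top$. Use Lemma 1 with all $w_t=1$, so that $y=(X+I)^{-N}(-M/\rho)^Nx$. Since $\|(X+I)^{-1}\|\le1$,
$$1\ge\|(X+I)y\|^2\ge4y^\top Xy\ge4\lambda(x^\top y)^2.$$
Hence $\sqrt\lambda\le\sqrt N+\frac12$. ∎

### A.2 Constructing the Interaction

Triangularization in a constant-diagonal basis is classical. For complex matrices, Dykema et al. (2012) proved that it can be done with a dimension-free norm bound. Part (a) below is a direct real version. The use of plane rotations in part (b) resembles spectral tetris (Casazza et al., 2011).

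**Lemma 3.** *Let $H$ be symmetric with eigenvalues $h_1,\dots,h_n$, mean $\bar h$ and spread $\Delta=\max h_i-\min h_i$.*

*(a) There is $R$ with $\operatorname{sym}R=H$, $(R-\bar hI)^n=0$ and $\|R-\bar hI\|\le4\Delta$.*

*(b) Suppose $0<\tau\le|h_i-\bar h|\le m\tau$ for all $i$, with $m$ an integer. Then there is $R$ with $\operatorname{sym}R=H$, $(R-\bar hI)^{2m+4}=0$ and $\|R-\bar hI\|\le5\Delta$.*

*Proof.* Assume that $\bar h=0$ and $H$ is diagonal, and split off its kernel. Order the entries so that the partial sums $\sigma_j=h_1+\dots+h_j$ satisfy $\sigma_jh_{j+1}\le0$. This can be done greedily because the trace is zero. By induction, $\sigma_j\in[\min h_i,\max h_i]$.

(a) Start from $v_1=e_1$. For $j<n$, set $\beta_j^2=\sigma_j/(\sigma_j-h_{j+1})$, $\alpha_j^2=1-\beta_j^2$, and
$$u_j=\alpha_jv_j+\beta_je_{j+1},\qquad v_{j+1}=-\beta_jv_j+\alpha_je_{j+1}.$$
Inductively $v_j^\top Hv_j=\sigma_j$ and $u_j^\top Hu_j=0$. With $u_n=v_n$, we obtain an orthonormal basis in which $H$ has zero diagonal.

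The orthogonal complement of $u_1,\dots,u_j$ is spanned by $v_{j+1},e_{j+2},\dots,e_n$. The projection of $Hu_j$ onto it is
$$g_j=\alpha_j\beta_j(h_{j+1}-\sigma_j)v_{j+1}=\beta_j(h_{j+1}-\sigma_j)e_{j+1}+\sigma_ju_j.$$
Thus $R=2\sum_{j<n}u_jg_j^\top$ is strictly triangular in this basis, and $\operatorname{sym}R=H$. The families $(u_j)$ and $(e_j)$ are orthonormal, so the last expression for $g_j$ gives $\|R\|\le2\Delta+2\Delta$.

(b) Call $j$ a *cut* if $\sigma_j=0$ or $\sigma_{j-1}\sigma_j<0$. A nonzero partial sum has modulus at most $m\tau$ and moves toward zero by at least $\tau$ per step. So there is a cut in $[j,j+m]$ for each $j\le n$. Put $j_0=0$, and let $j_{i+1}$ be the first cut at or after $\min(j_i+2,n)$. This divides the indices into consecutive blocks of size at most $m+2$.

At a chosen cut $j$ with $\sigma_j\ne0$, the entries $h_j$ and $h_{j+1}$ have opposite signs, and $-\sigma_{j-1}$ lies between $0$ and $h_j$. A rotation of the plane $(e_j,e_{j+1})$ therefore changes the $j$th diagonal entry to $-\sigma_{j-1}$. This makes the $j$th partial sum zero and preserves the others. The planes used are mutually orthogonal.

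After these rotations, $H=D+F+F^\top$, where $D$ is diagonal with zero trace on every block and spread at most $\Delta$. The matrix $F$ is supported on rows of even blocks and columns of odd blocks, and $\|F\|\le\Delta/2$. Applying (a) to each block gives $R_0$ with $\operatorname{sym}R_0=D$, $R_0^{m+2}=0$ and $\|R_0\|\le4\Delta$. Then $R=R_0+2F$ is block triangular for the even/odd splitting, so $R^{2m+4}=0$. ∎

To place $R$ inside a game with $p=q$, suppose $\operatorname{sym}R=(A+B)/2$ and take $C=R-A$. Then $C^\top=B-R$, and
$$WJW=\begin{bmatrix}R&A-B\\0&R^\top\end{bmatrix},\qquad W=W^{-1}=\frac1{\sqrt2}\begin{bmatrix}I&I\\I&-I\end{bmatrix}.\tag{3}$$
So $(R-\bar hI)^N=0$ implies $(J-\bar hI)^{2N}=0$.

For $(A,B)\in\mathcal C(\mu,L)$, diagonalize $A$ with entries $a_i$ decreasing and $B$ with entries $b_i$ increasing. Put $h_i=(a_i+b_i)/2$. Because the orders are opposite, the $h_i$ have spread at most $(L-\mu)/2$.

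To *couple* a set $G$ of indices means to apply Lemma 3 and (3) to the subgame on these $2|G|$ coordinates. Its interaction is the skew part of $R$ plus $(B_G-A_G)/2$, and so has norm at most $3(L-\mu)$. Different sets do not interact.

**Lemma 4.** *If an $n\times n$ matrix $M$ has a single eigenvalue $d$ and $\operatorname{sym}M\preceq I$, then for all $\sigma>0$ and $t\ge0$,*
$$\|M^t\|\le(|d|+\sigma)^t\big(1+2(1-d)/\sigma\big)^{n-1}.$$

*Proof.* In a Schur basis, $M=dI+Z$ with $Z$ strictly upper triangular. The matrix $I-\operatorname{sym}M$ is positive semidefinite with constant diagonal $1-d$, so $|Z_{il}|\le2(1-d)$. Counting increasing chains of indices bounds the absolute row and column sums of $Z^j$, and hence its norm, by $\binom{n-1}{j}(2(1-d))^j$. Expand $M^t$ and use $\binom tj|d|^{t-j}\le(|d|+\sigma)^t\sigma^{-j}$. ∎

**Lemma 5.** *Let $h_1,\dots,h_p\ge\mu\ge0$ have mean $\bar h$ and spread at most $m\tau$, where $\tau>0$ and $m\ge1$ is an integer. Let $k\ge2$ be an integer. There are a number $\nu\ge\max(\mu+\tau,\bar h)$ and a partition of the indices into sets $G$ of the following types, where $D_G=\sum_{i\in G}(h_i-\nu)$:*

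1. *$|G|=1$ and $-\tau\le D_G\le0$;*
2. *$2\le|G|<k$ and $|D_G|\le\tau$;*
3. *$k\le|G|\le m+2k-2$ and $|D_G|\le\nu$.*

*Proof.* Define
$$P(\nu)=\sum_i(h_i-\nu)_+,\qquad Q(\nu)=\sum_{h_i\le\nu-\tau}(\nu-h_i),$$
and define $Q^-$ like $Q$ with strict inequality. The function $Q-P$ is nondecreasing and right-continuous, with left limit $Q^--P$. Let $\nu$ be the least number at or above $\min h_i+\tau$ with $Q\ge P$. Then $Q^-\le P\le Q$ at $\nu$; if $\nu$ is the left endpoint, this holds because $Q^-=0$. Also $\sum_i(h_i-\nu)\le P-Q\le0$, so $\nu\ge\bar h$.

List the positive excesses $h_i-\nu$ as $u_1,\dots,u_b$. Each is at most $(m-1)\tau$. List the deficits $\nu-h_i$ that are at least $\tau$ as $v_1\ge v_2\ge\cdots$. For $0\le j\le b$, let $c_j$ be the least $c\ge0$ with $v_1+\dots+v_c\ge u_1+\dots+u_j$, and let $w_j$ be the difference of these two sums. Then
$$w_0=0,\qquad 0\le w_j\le\nu,\qquad c_j-c_{j-1}\le m-1.$$

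Since $Q^-\le P$, the first $c_b$ deficits include all those exceeding $\tau$. If they include no others, then $w_b=0$. Otherwise $w_b<v_{c_b}=\tau$. The indices not used by the excesses or by these $c_b$ deficits form singletons of type 1.

Form the $j$th *cell* from the $j$th excess and the deficits numbered $c_{j-1}+1,\dots,c_j$. Each cell has at most $m$ indices, and the union of cells $j'+1,\dots,j$ has $D_G=w_{j'}-w_j$.

If there are cells but they contain fewer than $k$ indices in total, their union has type 2. Otherwise merge consecutive cells, closing a set as soon as it has at least $k$ indices, and attach the remainder to the last set. These sets have type 3. ∎

**Proposition 1.** *Let $(A,B)\in\mathcal C(\mu,L)$ with $0\le\mu<L$. Fix integers $m\ge1$, $k\ge2$ and a number $\delta\in(0,1]$, and put*
$$\tau'=\frac{(1+\delta)(L-\mu)}{2m},\qquad r=\frac{\tau'}{\max(\mu+\tau',\bar\mu)}.$$
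*There are $\eta$ and $C$, with $\|C\|\le3(L-\mu)$, that split the game into two orthogonal parts.*

*On the uncoupled part, $C=0$, the curvatures are at most $\mu+2\tau'$, and $\|M\|\le r$. This part is empty if $\bar\mu>\mu+\tau'$. On the coupled part,*
$$\|M^t\|\le\max\Big\{\Big(\frac{17}{\delta r}\Big)^{2k}\big((1-\tfrac\delta4)r\big)^t,\ (5k)^{2m+4k}\Big(\frac2k\Big)^t\Big\}.\tag{4}$$
*If $k=2$ and $\delta=1$, the coupled part also satisfies*
$$\|M^t\|\le13^{2m+4}(3/4)^t.\tag{5}$$

*Proof.* Apply Lemma 5 to the paired curvatures $h_i$ with $\tau=(L-\mu)/(2m)$, and set $\eta=1/\nu$.

If $\nu\le\mu+\tau'$, leave the sets of type 1 uncoupled. For these, $a_i,b_i\ge\mu$ and $a_i+b_i\le2\nu$, so $a_i,b_i\in[\mu,2\nu-\mu]$. Also $\bar\mu\le\nu\le\mu+\tau'$. Hence on this part
$$\|M\|\le1-\mu/\nu\le\tau'/(\mu+\tau')=r.$$

Couple every other set using Lemma 3(a). On such a set, $\operatorname{sym}M\preceq I$ and $M$ has the single eigenvalue $d=-D_G/(|G|\nu)$.

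For a coupled set of type 1, we have $\nu\ge\max(\mu+\tau',\bar\mu)$. For type 2, the same inequality holds with $2\nu$ on the left. In both cases $|d|\le r/(1+\delta)\le(1-\delta/2)r$. Lemma 4 with $\sigma=\delta r/4$ gives the first term of (4). For type 3, $|d|\le1/k$, and $\sigma=1/k$ gives the second term.

If $k=2$ and $\delta=1$, every coupled set has $|d|\le\frac12$ and at most $2m+4$ coordinates. Taking $\sigma=\frac14$ gives (5). ∎

### A.3 Proofs of the Theorems

**Proof of Theorem 1.** Let $\lambda_1(t)\ge\dots\ge\lambda_{p+q}(t)$ be the eigenvalues of the symmetric matrix
$$\operatorname{diag}(I,-I)(J-tI)=\begin{bmatrix}A-tI&C\\C^\top&tI-B\end{bmatrix}.$$
For $1\le j\le p-q$, Cauchy interlacing gives $a_{j+q}-t\le\lambda_{j+q}(t)\le a_j-t$. So $\lambda_{j+q}$ has a zero $\xi_j\in[a_{j+q},a_j]$. If several $\xi_j$ coincide, the kernel at that point has at least the corresponding dimension. Thus the $\xi_j$ are eigenvalues of $J$, counted with multiplicity.

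Let $u$ be the largest real part of an eigenvalue of $J$. Then $\xi_j\le\min(u,a_j)\le\nu_j(u)$, so $\operatorname{tr}S=\operatorname{tr}J\le\Phi(u)$ and $u\ge\nu_*$. If $p>q$, also $u\ge\xi_1\ge a_{q+1}$. Hence $u\ge L_*$. The bound on the smallest real part is symmetric.

For the construction we use the theorem of Fan and Pall (1957): any nonincreasing sequence whose $j$th term lies in $[a_{j+q},a_j]$, for $1\le j\le p-q$, is the spectrum of a compression of $A$ to a subspace of dimension $p-q$. Apply it to the numbers $\nu_j(\nu_*)$. In a suitable orthonormal basis,
$$A=\begin{bmatrix}A_0&F\\F^\top&A_1\end{bmatrix},$$
where $A_0$ has these eigenvalues. The mean eigenvalue of $(A_1+B)/2$ is then $\nu_*$. Take $R$ from Lemma 3(a) for this matrix, and put
$$C=\begin{bmatrix}-F\\R-A_1\end{bmatrix}.$$
We get $J(0,v,v)=(0,Rv,Rv)$ and $J(e,0,0)=(A_0e,F^\top e,F^\top e)$. Together with (3), this makes $J$ block triangular with diagonal blocks $R$, $A_0$ and $R^\top$. Its eigenvalues are $\nu_*$ and the $\nu_j(\nu_*)$, all of which lie in $[\mu_*,L_*]$.

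We have $\mu_*>0$ because $\Phi(0)<\operatorname{tr}S$. Minimizing $\max(1-\eta\mu_*,\eta L_*-1)$ over $\eta$ gives the stated spectral radius. For $p>q$, it vanishes exactly when $a_{q+1}\le\nu_*\le a_{p-q}$. On that interval $\Phi(t)=(p+q)t$, which gives the last assertion. ∎

**Proof of Theorem 2.** Take $A=\operatorname{diag}(L,\mu,\dots,\mu)$ and $B=\mu I$, with $2p>T$. We call this the *spike pair*. For any $C,\eta$ and any $\rho>\|M^T\|^{1/T}$, the two parts of Lemma 2 give
$$1-\rho\le\eta\mu=\frac{\eta(L-\mu)}{\kappa-1}\le\frac{\rho(\sqrt T+\frac12)^2}{\kappa-1}.$$
This proves (1). Put $\phi=\log(1+T/(\kappa-1))$. By concavity of the logarithm, (1) implies $\log(1/E_T)\le(1+o(1))T\phi$ uniformly in $\kappa$.

For the reverse inequality, fix $\delta\in(0,\frac14)$ and use Proposition 1 with $k=\lceil T/\log T\rceil$ and $2m\le T$. For large $T$ we have $(17/\delta)^{2k}(1-\delta/4)^T\le1$. So on the whole game,
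$$\|M^T\|\le\max\{r^{T-2k},\ T^{-(T-2m)+o(T)}\},\tag{6}$$
uniformly in the pair and in $m$. Moreover,
$$\frac1r\ge1+\frac{2m}{(1+\delta)(\kappa-1)}.$$

If $\phi\le\delta\log T$, take $m=\lfloor(\frac12-\delta)T\rfloor$. For large $T$, concavity gives $\log(1/r)\ge(1-4\delta)\phi$. The second term of (6) is at most $T^{-2\delta T+o(T)}\le e^{-T\phi}$.

If $\phi>\delta\log T$, take $m=k$. Then $\log(1/r)\ge\phi-\log\log T=(1-o(1))\phi$. The second term of (6) is $T^{-(1-o(1))T}$, and $\phi\le\log(1+T)$ because $\kappa\ge2$.

In both cases $\log(1/E_T)\ge(1-4\delta-o(1))T\phi$. Let $\delta\to0$. ∎

**Proof of Corollary 1.** If $E_T\le\epsilon$, then (1) gives $T(\sqrt T+\frac12)^2\ge(\kappa-1)\log(1/\epsilon)$, which is the lower bound. For fixed $\delta>0$, take $T=\lceil(1+\delta)\sqrt{\kappa\log(1/\epsilon)}\rceil$. Then $T\to\infty$ and $T=o(\kappa)$. By (2), eventually $\log(1/E_T)=(1+o(1))T^2/\kappa>\log(1/\epsilon)$. ∎

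**Proof of Theorem 3.** For the lower bound use the spike pair. Inequality (1) gives $\ell\le9T^2/(2\kappa)$, which accounts for the first term.

Put $N=\lceil1+\log\Gamma\rceil$. Lemma 2(b) with $\rho=e$ gives $\eta(L-\mu)\le7N$, so $\eta\mu\le14N/\kappa$. If $28N\le\kappa$, Lemma 2(a) gives $\epsilon\ge e^{-28NT/\kappa}$, that is, $T\ge\kappa\ell/(28N)$. Otherwise $\kappa\ell/N<28\ell\le28\sqrt{\kappa\ell}$, and the first bound suffices.

For the upper bound, if $\Gamma<13^6$, take $C=0$, $\eta=1/L$ and $T=\lceil\kappa\ell\rceil$. Otherwise let $m$ be the largest integer with $13^{2m+4}\le\Gamma$ and $m\le\sqrt{\kappa\ell}$. Apply Proposition 1 with $k=2$ and $\delta=1$. Then $\sup_t\|M^t\|\le\Gamma$ and
$$r\le(1+m/\kappa)^{-1}\le e^{-m/(2\kappa)}.$$
By (5), $O(m+\ell+\kappa\ell/m)$ steps suffice. This is the claimed order, since $m\asymp\min(\log\Gamma,\sqrt{\kappa\ell})$ and $\ell\le\kappa$. ∎

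**Proof of Theorem 4.** If $T<\bar\kappa$, choose a large even $n$ and let $S$ be $L$ times a coordinate projection with rank in $[n/\bar\kappa,n/T)$. Lemma 2(a) gives $\|M^T\|\ge1$ for all $C,\eta$. Letting $\eta\to0$ shows that $\bar E_T\le1$ always.

Now let $T/\bar\kappa\to x>1$. Bound (6) also holds for $\mu=0$, where $r\le(1+\delta)\bar\kappa/(2m)$. Taking $m=\lfloor(\frac12-\delta)T\rfloor$ and then $\delta\to0$ gives $\limsup\bar E_T^{1/T}\le1/x$.

For the lower bound, take the spike pair of even total dimension $n\in\{T+1,T+2\}$, with $\mu$ determined by $\mu+(L-\mu)/n=L/\bar\kappa$. Then $\mu>0$ and $T\mu/L\to x-1$. Inequality (1) was proved for this pair, and it gives $\liminf\bar E_T^{1/T}\ge1/x$. ∎

**Proof of Theorem 5, upper bound.** Fix $j\le s$. Put $m=\lceil\kappa^{1/(j+1)}\rceil\ge2$ and $L_i=L/m^i$. We remove indices in rounds $i=1,\dots,j-1$. At the start of round $i$, all remaining paired curvatures satisfy $h\le L_{i-1}$.

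Let $G$ consist of the remaining indices with $h>L_i$. If it is empty, the round is complete. Otherwise add remaining indices with $h\le L_i/8$, one at a time, until the mean $\nu$ over $G$ is at most $L_i/2$.

- Suppose this succeeds. One addition at most halves the mean, so $\nu>L_i/4$. Thus $L_i/8\le|h-\nu|\le mL_i$ on $G$. Couple $G$ by Lemma 3(b). By (3), it is annihilated by $32m+8$ steps with rate $1/\nu<4/L_i$. Add these steps to the schedule and remove $G$.
- Suppose the small indices run out first. Then the mean over all remaining indices, including $G$, exceeds $L_i/8$. Stop without completing the round.

Let $b$ be the number of completed rounds and $\Lambda=L_b$. If no indices remain, we are done. Otherwise the remaining subgame has curvatures in $[\mu,2\Lambda]$. Either $b=j-1$, so that $\mu\ge\Lambda/m^2$, or its mean curvature exceeds $\Lambda/(8m)$.

Apply Proposition 1 to this subgame with $k=2$, $\delta=1$, $2\Lambda$ in place of $L$, and $64m$ in place of $m$. Then $\tau'\le\Lambda/(32m)$ and $\|J\|\le8\Lambda$ on it. The steps already scheduled amplify it by at most
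$$\prod_{i=1}^b(1+32\Lambda/L_i)^{32m+8}=e^{O(m)}.$$
By (5), $O(m)$ further steps at the rate given by Proposition 1 bring the coupled part below $\frac12$.

If the uncoupled part is nonempty, the subgame's mean curvature is at most $\mu+\tau'$. Both alternatives above then give $\mu\ge\Lambda/(16m^2)$, so
$$1/r\ge1+32m\mu/\Lambda\ge1+2/m.$$
If $\mu\le\Lambda/4$, the uncoupled curvatures are at most $\Lambda/2$. The earlier steps then do not expand this part, and $m$ further steps halve it. If $\mu>\Lambda/4$, then $r\le1/17$, and $O(m)$ steps overcome the factor $e^{O(m)}$.

All steps commute, so the removed sets stay annihilated. The schedule has at most $j$ distinct rates and $O(jm)$ steps. ∎

**Proof of Theorem 5, lower bound.** Normalize $\mu=1$ and put $T=T_s(\kappa)$. Let $S$ have eigenvalues $2^i$ for $0\le i\le\log_2\kappa$. Give each an even multiplicity exceeding $T$ times the total multiplicity of the larger ones. Take an interaction and a schedule that halve the error.

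Call the numbers $z_t=1/\eta_t$ with $\eta_t>0$ the *roots*. Let $j$ be the number of distinct roots. Steps with $\eta_t\le0$ shrink no vector, so $1\le j\le\min(s,T)$. For every $i\in\mathbb Z$, define
$$N_i=\#\{t:z_t\le2^{i+1}\},\qquad f_i=\sum_{z_t\le2^{i+1}}\frac{z_t}{2^i},\qquad g_i=\sum_{z_t>2^{i+1}}\frac{2^i}{z_t}.$$

*Step 1: for each $0\le i\le\log_2\kappa$, either $f_i\ge\frac18$ or $g_i\ge(1+N_i)/4$.*

Put $\lambda=2^i$. Let $X$ be obtained from $J$ by lowering to $\lambda$ all eigenvalues of $S$ that exceed it. By the choice of multiplicities, some unit vector $x$ satisfies $Sx=\lambda x$ and $(J-X)X^tx=0$ for $0\le t<T$. Hence
$$\Big\|\prod_t(I-\eta_tX)x\Big\|\le\tfrac12,\qquad \lambda xx^\top\preceq\operatorname{sym}X\preceq\lambda I.$$
For $z>2\lambda$, we have $\|(I-X/z)v\|\ge(1-\lambda/z)\|v\|\ge e^{-2\lambda/z}\|v\|$. Removing these factors and the nonpositive steps gives
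$$\Big\|\prod_{z_t\le2\lambda}(I-X/z_t)x\Big\|\le\tfrac12e^{2g_i}.$$

Suppose $g_i<(1+N_i)/4$. The last display rules out $N_i=0$, so $2g_i\le N_i$. Let $\bar z$ be the mean of these $N_i$ roots. Apply Lemma 1 to $X+\bar zI$ with $w_t=z_t+\bar z$. The resulting vector satisfies
$$\|y\|\le\tfrac12e^{N_i}\prod_{z_t\le2\lambda}\frac{z_t}{z_t+2\bar z}\le\tfrac12(e/3)^{N_i}\le\tfrac12,$$
by the AM–GM inequality and concavity of $z/(z+2\bar z)$. Lemma 1 then gives $\lambda/4\le\sum w_t=2\lambda f_i$, as required.

*Step 2: counting scales.* Put $n_i=N_i-N_{i-1}$. At most $j$ of the $n_i$ are nonzero, and they sum to at most $T$. From the definitions,
$$f_i\le f_{i-1}/2+2n_i,\qquad g_{i-1}\le g_i/2+n_i/2.$$
Let $n_f$ and $n_g$ count the integers $i$ that satisfy the first and the second alternative of Step 1, respectively.

Put $\tilde f_i=\max(f_i,\frac1{16})$. Then $\tilde f_i\le(1+32n_i)\tilde f_{i-1}$, with an extra factor $\frac12$ when $f_{i-1}\ge\frac18$. Since $\tilde f_i=\frac1{16}$ for large $|i|$, multiplying these inequalities gives
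$$2^{n_f}\le\prod_i(1+32n_i)\le(33T/j)^j.$$

Put $\tilde g_i=\max(g_i,(1+N_i)/8)$. Always $\tilde g_{i-1}\le5\tilde g_i$. When $n_i=0$, we have $\tilde g_{i-1}\le\tilde g_i$, with an extra factor $\frac12$ if $g_i\ge(1+N_i)/4$. Also $\tilde g_i=\frac18$ for very negative $i$, and $\tilde g_i\le(1+T)/8$ for large $i$. Therefore
$$2^{n_g}\le10^j(1+T).$$

By Step 1, $\kappa\le2^{n_f+n_g}\le2T(330T/j)^j\le(660T/j)^{j+1}$. Hence $T\ge j\kappa^{1/(j+1)}/660$. ∎
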